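# The Price of Coarse Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a sender lose when she must describe a multi-dimensional state with only $K$ messages? We show that, when the receiver acts on the posterior mean, the loss is of order $K^{-2/\nu}$, where $\nu$ is the dimension of the optimal information manifold. We also identify the exact asymptotic constant, which depends on how the manifold bends relative to its pools. As a result, reducing the dimension first and rounding afterwards is asymptotically optimal if and only if the manifold is umbilic. Curves always are. For a surface in $\mathbb R^3$, the two-step procedure can require arbitrarily many times more messages than the optimum. No smoothness of the prior density or of the manifold is assumed.

**Keywords:** Bayesian Persuasion, Coarse Communication, Dimension Reduction, Quantization

**JEL:** C61, D82, D83

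## 1 Introduction

Grades, credit ratings and product labels summarize many characteristics with one of finitely many symbols. Most of the theory of Bayesian persuasion (Kamenica and Gentzkow, 2011) sets this constraint aside. Malamud and Schrimpf (2021), henceforth MS, describe what an unconstrained sender does when the receiver acts on the posterior mean. She maps the state onto an *optimal information manifold*, whose dimension is governed by the number of directions in which her utility is convex.

MS reach this policy as a limit of optimal $K$-message policies, without a rate of convergence. This leaves open what dimension reduction means for the finite ratings that motivate it. Does the manifold determine how many messages the sender needs? Should a finite rating be computed from the reduced statistic? We answer both questions.

*First,* the dimension of the manifold sets the rate. If the Hessian of the sender's utility is nonsingular with $\nu\ge1$ positive eigenvalues, the loss from using $K$ messages is of order exactly $K^{-2/\nu}$, whatever the dimension of the state.

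*Second,* when the prior density is bounded and the unconstrained optimum is unique and pure, $K^{2/\nu}$ times the loss converges, and we identify the limit. This is our main result. The limit resembles Zador's formula for quantization error, but Zador's constant is replaced by the value of a new problem. In that problem, states in the same pool measure distance along the manifold in different ways, and every message must draw a balanced sample from the pools.

*Third,* dimension reduction does not in general survive coarseness. The unconstrained sender ignores the position of the state within its pool. The constrained sender should use it, unless all states in a pool measure distance in proportional ways. Otherwise, ignoring it multiplies her loss by a factor that stays above one as $K\to\infty$ and can be arbitrarily large.

Section 2 discusses related work, and Section 3 presents the model. Sections 4–6 state the three findings. Section 7 gives applications, and Section 8 concludes. Proofs are in the Appendix.

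## 2 Literature Review

Lower-dimensional optimal signals appear in Rochet and Vila (1994), Rayo and Segal (2010) and Tamura (2018). Kramkov and Xu (2019) and Kramkov and Sîrbu (2024) treat quadratic utilities in depth. From MS we take the optimal information manifold, the cost of information transport, and the argument that places the manifold in a Lipschitz graph. We reprove the facts of theirs that we need. We rely on the duality theorem of Dworczak and Kolotilin (2024). Our description of pools is related to the disintegration theorem of Caravenna and Daneri (2010).

Aybas and Turkel (2019) bound the value of additional messages with finitely many states. Le Treust and Tomala (2019) study persuasion through noisy channels. Lyu, Suen and Zhang (2024) characterize optimal finite signals in one dimension. Kleiner, Moldovanu, Strack and Whitmeyer (2025) describe finitely supported solutions in many dimensions. None of these papers gives the asymptotic loss in the multi-dimensional problem.

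When the sender's utility is convex, full disclosure is optimal and our problem is one of quantization. Its asymptotics are due to Zador (1982), with complete proofs in Graf and Luschgy (2000). Gruber (2004) covers Riemannian manifolds, and Boutoille and Pagès (2026) cover Bregman divergences. These are the closest results to ours. They involve no pools, and applying such formulas to the optimal information manifold gives the wrong constant in general.

Several ideas come from elsewhere. Martinian, Wornell and Zamir (2008) show that an encoder can profit from private knowledge of the distortion measure; here that knowledge arises endogenously. Our bound by random lattices uses the second-moment argument of Ordentlich (2025). Our strict inequality uses the fact that product codebooks can be improved, which Agrell and Allen (2023) prove for lattices. The cut-off argument in Appendix C is modeled on those used in homogenization.

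## 3 Model

The state $\omega\in\mathbb R^M$ has a density $\mu_0$ with compact support. Let $X$ be the convex hull of the support. The sender commits to a possibly randomized signal $s$, the receiver takes the action $a=E[\omega|s]$, and the sender obtains $W(a)$, where $W\in C^2(\mathbb R^M)$. We write

$$H(a)=\nabla^2W(a),\qquad W_a(x)=W(a)+\nabla W(a)\cdot(x-a),\qquad c(a,\omega)=W(\omega)-W_a(\omega).$$

The function $c$ is the *cost of information transport* of MS. For a matrix $G$ we put $|u|_G^2=u^\top Gu$.

**Definition 1.** A *design* is a joint law of $(a,\omega)$ with $E[\omega|a]=a$. It is *pure* if $a$ is a function of $\omega$. Let $V$ be the maximum of $E[W(a)]$ over all designs, and let $V_K$ be the supremum over signals with at most $K$ values. The *price of coarseness* is

$$\Delta_K=V-V_K.$$

The support $\Xi$ of $a$ in an optimal design is its *optimal information manifold*. The *pool* of $a$ is the conditional law of $\omega$ given $a$.

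The maximum exists by weak compactness. Since $W$ is Lipschitz on $X$, Dworczak and Kolotilin (2024, Theorem 5) provide a continuous convex *price function* $p:X\to\mathbb R$ with

$$p\ge W,\qquad E[p(\omega)]=V. \tag{1}$$

## 4 Dimension and the Number of Messages

Fix an optimal design. Let $\nu$ be the largest number of nonnegative eigenvalues of $H(a)$ over $a\in\Xi$, and let $\nu_+$ be the largest number of positive ones. If $\nu=0$, then $\Xi$ is finite and $\Delta_K=0$ for large $K$. From now on, $\nu\ge1$.

**Theorem 1 (The dimension sets the rate).** *There is a constant $C$ such that $\Delta_K\le CK^{-2/\nu}$ for all $K$. If $\nu_+\ge1$, then also $\Delta_K\ge C^{-1}K^{-2/\nu_+}$. In particular, if $H$ is nonsingular on $\Xi$, then $\Delta_K$ is of order exactly $K^{-2/\nu}$.*

The upper bound comes from rounding the optimal recommendation. The lower bound covers every signal, including those unrelated to $\Xi$.

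## 5 The Exact Price

**Assumption 1.** The density $\mu_0$ is bounded, and the optimal design is unique and pure.

The second part holds whenever distinct points of $X$ have distinct tangent planes $W_a$, and in particular when $\nabla W$ is injective. Indeed, by Lemma 1 below, $W_a$ is almost surely the tangent plane of $p$ at $\omega$. This covers every nonsingular quadratic utility.

Let $\Xi_*$ be the relatively open set of $a\in\Xi$ at which $H(a)$ has $\nu$ positive eigenvalues. If $H$ is nonsingular on $X$, then $\Xi_*=\Xi$. Although $\Xi_*$ is only known to lie in Lipschitz graphs, it has a second-order structure almost everywhere.

**Proposition 1 (Each state has its own metric).** *Under Assumption 1, the following hold for almost every recommendation $a\in\Xi_*$.*

1. *The form $H(a)$ is positive definite on the $\nu$-dimensional tangent space of $\Xi_*$. On $\Xi_*$, the law of $a$ has a density $\rho$ with respect to the volume of this* Hessian metric.
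2. *For almost every $\omega$ in the pool of $a$, the function $a'\mapsto c(a',\omega)$ on $\Xi$ has an approximate Hessian $G_\omega$ at $a'=a$. It is positive definite and affine in $\omega$, and $E[G_\omega|a]$ is the Hessian metric.*

By approximate Hessian we mean the approximate derivative of the gradient in a Lipschitz chart. Since the gradient vanishes at $a$, it is a quadratic form on the tangent space. For quadratic $W$ and smooth $\Xi$,

$$G_\omega(\tau)=\tau^\top H\tau-(\omega-a)^\top H\,\mathrm{II}(\tau,\tau),$$

where $\mathrm{II}$ is the second fundamental form. Thus curvature is what makes states in one pool differ.

Moving the recommendation for state $\omega$ by a small tangent vector $\tau$ costs about $G_\omega(\tau)/2$. The sender would like to send each state to the message that is nearest in its own metric. However, a message that draws mostly from one side of the pools moves the posterior mean away from $\Xi$, which is far more costly. This leads to the following local problem.

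**Definition 2 (Balanced quantization).** Let $n$ be a bounded random vector with mean zero, and let $G$ be a bounded random positive definite $\nu\times\nu$ matrix. Let $y$ be uniform on $[0,1]^\nu$ and independent of $(n,G)$. Define

$$q_N=\inf E\big[|y-y_s|_G^2\big],\qquad Q(n,G)=\inf_{N\ge1}N^{2/\nu}q_N.$$

The first infimum is over points $y_1,\dots,y_N$ and messages $s\in\{1,\dots,N\}$, which may depend randomly on $(y,n,G)$ and must satisfy $E[n|s]=0$.

Zador's constant is $Q_\nu=Q(0,I)$, with $Q_1=1/12$ and $Q_2=5/(18\sqrt3)$. We write

$$Q(a)=Q(\omega-a,\,G_\omega),$$

where $\omega$ is drawn from the pool of $a$ and $G_\omega$ is expressed in an orthonormal basis of the Hessian metric.

**Theorem 2 (The price of coarseness).** *Under Assumption 1,*

$$\lim_{K\to\infty}K^{2/\nu}\Delta_K=\frac12\left(\int_{\Xi_*}\big(Q(a)\rho(a)\big)^{\frac{\nu}{\nu+2}}\,d\mathrm{vol}(a)\right)^{\frac{\nu+2}{\nu}}. \tag{2}$$

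*The limit is finite, and it is positive if $\Xi_*$ is nonempty.*

Even $Q_\nu$ is unknown for $\nu\ge3$, so we cannot expect a closed form for $Q(a)$ in general. The next result locates it. Let $\beta_\nu$ be the volume of the unit ball.

**Proposition 2 (The local constant).** *For almost every recommendation $a\in\Xi_*$:*

1. *$Q_\nu\,E[(\det G_\omega)^{1/\nu}|a]\le Q(a)\le Q_\nu$.*
2. *$Q(a)=Q_\nu$ if and only if, almost surely in the pool, $G_\omega$ is a scalar multiple of the Hessian metric.*
3. *If $\nu\ge3$, then*
$$\frac{\nu}{\nu+2}\ \le\ \frac{\beta_\nu^{2/\nu}\,Q(a)}{E[(\det G_\omega)^{1/\nu}|a]}\ \le\ \frac{2\pi/\nu}{\sin(2\pi/\nu)}.$$

Thus $Q(a)=1/12$ for curves, and item 3 determines $Q(a)$ up to a factor $1+O(1/\nu)$.

## 6 Should the Sender Reduce the Dimension First?

A *two-step* signal is one that is independent of $\omega$ given the optimal recommendation $a$. The sender first projects onto $\Xi$ and then chooses a message using only the projection. Let $\Delta_K^{\rm red}$ be the infimum of the loss over two-step signals with at most $K$ values. We call $\Xi_*$ *umbilic* if the condition in Proposition 2(2) holds for almost every recommendation in $\Xi_*$.

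**Theorem 3 (Two steps suffice exactly for umbilic manifolds).** *Let Assumption 1 hold and let $\Xi_*$ be nonempty. Then $\Delta_K^{\rm red}$ satisfies (2) with $Q_\nu$ in place of $Q(a)$. Hence $\Delta_K^{\rm red}/\Delta_K$ converges, and its limit equals one if and only if $\Xi_*$ is umbilic.*

Curves are always umbilic. For $\nu\ge2$ the condition is restrictive. With quadratic $W$ and smooth $\Xi$, it says that $\Xi$ is totally umbilic in the usual sense: it bends equally in all tangent directions.

In all other cases, the sender should split pools. Two states with the same unconstrained recommendation should sometimes receive different messages, because they are cheap to move in different directions.

## 7 Applications

### 7.1 Rating Products

In Rayo and Segal (2010), $W(a)=a_1\Phi(a_2)$, where $\Phi$ is the probability that a customer accepts a product. Suppose that $\Phi\in C^2$ and $\Phi'>0$. Then $\det H<0$ and $\nabla W$ is injective. For every bounded, compactly supported prior density,

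$$\Delta_K\sim\frac1{24K^2}\left(\int_\Xi\rho^{1/3}\,d\mathrm{vol}\right)^3,\qquad d\mathrm{vol}^2=2\Phi'(a_2)\,da_1da_2+a_1\Phi''(a_2)\,da_2^2.$$

By Theorem 3, the seller loses nothing at leading order by computing one score and converting it into grades.

MS extend this model to $N$ customer types, with $W=a_0\sum_i\Phi_i(a_i)$, $a_0>0$ and $\Phi_i'>0$. A Schur complement shows that $H$ is nonsingular in two cases. It has one positive eigenvalue if all $\Phi_i''<0$, and $N$ if all $\Phi_i''>0$. By Theorem 1, the number of messages needed for a loss of $\varepsilon$ is of order $\varepsilon^{-1/2}$ in the first case and $\varepsilon^{-N/2}$ in the second.

### 7.2 An Arbitrarily Large Cost of Reducing First

Write states as $(x_1,x_2,z)$, and let

$$W=\tfrac12(1-z)x_1^2+\tfrac12(1+z)x_2^2-z^2.$$

Let $\theta$ be uniform on $[0,1]^2$. Let $z$ be independent of $\theta$, with a bounded symmetric density whose support is a compact subset of $(-1,1)$. The state is

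$$\omega=\big((1+z)\theta_1,\ (1-z)\theta_2,\ z\big).$$

**Proposition 3.** *The unique optimal design is $a=(\theta,0)$. Moreover, $K\Delta_K^{\rm red}\to Q_2/2$ and $K\Delta_K\to Q/2$, where*

$$Q_2\,E\sqrt{1-z^2}\ \le\ Q\ \le\ \frac{\sqrt2}{8}\,E\sqrt{1-z^2}.$$

To match the optimal loss, a two-step sender asymptotically needs at least $0.9/E\sqrt{1-z^2}$ times as many messages. This factor tends to infinity as $z$ concentrates near $\pm1$. Throughout, the utility, the manifold and the distribution of unconstrained recommendations stay the same.

## 8 Conclusion

The optimal information manifold governs coarse communication in two ways. Its dimension gives the rate at which messages buy payoff. Its curvature enters the constant and decides whether the sender can discard the information she would conceal if unconstrained. Our exact formula does not cover problems with several optimal designs, unbounded states, or state-dependent utilities.

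# Appendix

Throughout, $C$ and $c$ are positive constants that may change from line to line.

## A Prices and the Proof of Theorem 1

By Alexandrov's theorem, at almost every $\omega$ there is a symmetric matrix $B(\omega)$ such that

$$\partial p(\omega+v)\subset\nabla p(\omega)+B(\omega)v+o(|v|),$$

and $p$ has the corresponding second-order Taylor expansion. Posterior means lie almost surely in the interior of $X$, because $\partial X$ is null.

**Lemma 1.** *In any optimal design:*

(a) *$W_a\le p$ on $X$ and $W(a)=p(a)$ for all $a\in\Xi$.*

(b) *Almost surely, $p(\omega)=W_a(\omega)$, $\nabla p(\omega)=\nabla W(a)$, and $B(\omega)\succeq\lambda H(a)$ for some $\lambda>0$.*

(c) *For $r\le1$, $\Xi$ splits into at most $Cr^{-\nu}$ Borel pieces of diameter at most $r$.*

**Proof.** By (1), both inequalities in $EW(a)\le Ep(a)\le Ep(\omega)$ are equalities. At an interior point where $p$ touches $W$, the vector $\nabla W$ is a subgradient of $p$. Continuity gives (a). Since $E[p(\omega)-W_a(\omega)]=0$, the first two claims in (b) follow.

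The point $a$ lies in the relative interior of the convex hull of the support of its pool, and $p=W_a$ on that hull. Thus $a=\lambda\omega+(1-\lambda)\omega'$ with $\omega'$ in the hull and $\lambda\in(0,1)$. For small $v$,

$$(W-W_a)(a+\lambda v)\le(p-W_a)(a+\lambda v)\le\lambda\,(p-W_a)(\omega+v).$$

Expanding both ends proves the last claim in (b).

By (a),

$$(\nabla W(a)-\nabla W(a'))\cdot(a-a')\ge0\qquad\text{on }\Xi. \tag{3}$$

Near any $a_0\in\Xi$, this bounds the component of $a-a'$ in the negative eigenspace of $H(a_0)$ by a multiple of the remaining component. So $\Xi$ lies locally in a Lipschitz graph of dimension at most $\nu$. Compactness gives (c). ∎

Split linear coordinates as $\omega=(x,z)$, and put $\theta=\nabla_xp(\omega)$. Where $B_{xx}\succ0$, put $g=B_{xx}^{-1}$.

**Lemma 2.** *On any Borel set of states where $B_{xx}\succ0$, the map $\omega\mapsto(\theta,z)$ is injective, and $(\theta,z)$ has density $\mu_0\det g$. For two such states with the same $z$,*

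$$x'-x=g(\omega)(\theta'-\theta)+o(|\theta'-\theta|)\qquad\text{as }\theta'\to\theta. \tag{4}$$

**Proof.** The function $p(\cdot,z)$ is convex and has a positive definite Hessian at $x$. Hence $\theta'\to\theta$ forces $x'\to x$. This gives injectivity and, with Alexandrov's expansion, (4). The map is differentiable relative to the set, with Jacobian $\det B_{xx}>0$. The area formula gives the density. ∎

Consider a finite signal with posterior means $b_k$, and write $b=b_s$. Choose $\eta_k\in\partial p(b_k)$, and let $\theta_k$ be its $x$-component. Then

$$R:=p(\omega)-p(b)-\eta_s\cdot(\omega-b)\ge0,\qquad E[R]\le V-EW(b). \tag{5}$$

The subgradient inequality at $\omega+(v,0)$ gives

$$R\ge(\theta_s-\theta)\cdot v-\tfrac12v^\top B_{xx}v-o(|v|^2), \tag{6}$$

with a remainder that depends on $\omega$ but not on the signal.

**Proof of Theorem 1.** Revealing which piece in Lemma 1(c) contains $a$ loses at most $Cr^2$, by Taylor's formula. This proves the upper bound.

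For the lower bound, choose coordinates with $x\in\mathbb R^{\nu_+}$ such that $H_{xx}\succ0$ near some point of $\Xi$. By Lemma 1(b), $B_{xx}\succ0$ with positive probability. Choose a subevent $A$ of positive probability on which (6) is uniform, so that $R\ge c\min\{|\theta-\theta_s|^2,1\}$ on $A$.

By Lemma 2, $\theta$ has a density on $A$. For a small fixed $\varepsilon$, any $K$ balls of radius $\varepsilon K^{-1/\nu_+}$ therefore carry at most half of its mass. Now apply (5). ∎

## B Proof of Proposition 1

**Charts.** Fix $a_0\in\Xi_*$ and put $m=M-\nu$. Choose linear coordinates $(x,z)\in\mathbb R^\nu\times\mathbb R^m$ with $H(a_0)=\mathrm{diag}(I,-I)$. Let $O$ be a ball around $a_0$ on which $\|H-H(a_0)\|\le1/10$.

For $a,a'\in\Xi\cap O$, inequality (3) gives $|a-a'|\le\frac32|a_x-a_x'|$. Therefore

$$|\nabla_xW(a)-\nabla_xW(a')|\ge\tfrac12|a-a'|.$$

Thus $a=\alpha(\theta)$, where $\theta=\nabla_xW(a)$ and $\alpha=(\alpha_x,\alpha_z)$ is bi-Lipschitz.

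On $\{a\in O\}$, Lemma 1(b) gives $\theta=\nabla_xp(\omega)$ and $B_{xx}\succ0$. By Lemma 2, $(\theta,z)$ has a density on this event that satisfies

$$F(\theta,z)\le C\det g(\theta,z). \tag{7}$$

Put $f(\theta)=\int F(\theta,z)\,dz$.

**Pools.** The form $H(a)$ is nonpositive along the affine hull of the pool, since $W\le W_a$ near $a$ in that hull. So the hull contains no direction $(v,0)$ with $v\neq0$. Since $z$ has a conditional density, the hull is a graph

$$x=x_0(\theta)+S(\theta)z.$$

The coefficients are measurable, being regression coefficients. Let $Z$ be the set $\{F>0\}$, less a null set, on which all these relations hold.

By Fubini's theorem and the Lebesgue density theorem, for almost every $(\theta,z)\in Z$, the point $\theta$ is a density point of the section $\{\theta':(\theta',z)\in Z\}$. Fix a typical $\theta$ and choose $m+1$ affinely independent such values of $z$. By (4), $x_0$ and $S$ are differentiable at $\theta$ along the intersection of these sections, which has density one. Applying (4) to any further such $z$ gives

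$$g(\theta,z)=D_\theta\big(x_0(\theta)+S(\theta)z\big). \tag{8}$$

So $g$ is affine in $z$, with conditional mean $\bar g(\theta)=g(\theta,\alpha_z(\theta))\succ0$. Differentiating $\alpha_x=x_0+S\alpha_z$ gives

$$D\alpha_x=\bar g+S\,D\alpha_z. \tag{9}$$

**The metric.** Differentiating $\nabla_xW(\alpha(\theta))=\theta$ gives $HD\alpha=\binom IJ$ for some matrix $J$. For $\omega$ in the pool, $\theta$ minimizes $c(\alpha(\cdot),\omega)$, whose gradient is $-(HD\alpha)^\top(\omega-\alpha)$. Hence $J^\top=-S$, and (9) yields

$$D\alpha^\top H\,D\alpha=\bar g. \tag{10}$$

At a typical $\theta'$, the same gradient equals $x_0(\theta')+S(\theta')z-x$. By (8), $G_\omega=g(\theta,z)$ in this chart. Finally, $d\mathrm{vol}=(\det\bar g)^{1/2}d\theta$ and $\rho=f(\det\bar g)^{-1/2}$. ∎

We record one consequence. Let $t(G)$ denote the least eigenvalue of $G$. The function $z\mapsto t(g(\theta,z))$ is concave and positive at $\alpha_z(\theta)$. On a bounded set, $\{0<t<u\}$ therefore has volume $O(u)$, so $t^{-3/4}$ is integrable over $\{t>0\}$. Since $\det g\le Ct$, inequality (7) shows that almost every pool satisfies

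$$E\big[(\det G)^{-1/2}\,t(G)^{-5/4}\big]<\infty. \tag{11}$$

## C Balanced Quantization

Define

$$\kappa(u)=\inf_{r>0}\big(ur^{-2/\nu}+r\big)=c_\nu\,u^{\nu/(\nu+2)}.$$

**Lemma 3.** *We have $N^{2/\nu}q_N\to Q(n,G)$. For invertible $A$, $Q(n,A^\top GA)=|\det A|^{2/\nu}Q(n,G)$.*

**Proof.** Repeating a scheme on $j^\nu$ subcubes gives $q_{Nj^\nu}\le j^{-2}q_N$. Since $q_N$ is nonincreasing, the limit follows.

The problem for $A^\top GA$ is the problem for $G$ on $A[0,1]^\nu$. Cut this set by a fine cubic grid. Use a near-optimal scheme on each whole cube and one message on each boundary piece. This proves one inequality, and $A^{-1}$ gives the other. ∎

The constraint $E[n|s]=0$ will hold only approximately in the persuasion problem. To exploit it, we need Lagrange multipliers that stay bounded as the number of messages grows. Lemma 5 constructs them, and Lemma 4 controls nearly singular $G$.

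**Lemma 4.** *Suppose that $|w(y')-w(y)|\le U(y)+|y'-y|^2$ for almost every $y\in\mathbb R^\nu$ and all $y'$. Then, uniformly over positive definite $G$ in a bounded set,*

$$\int\sup_{y'}\big\{|w(y')-w(y)|-|y'-y|_G^2\big\}\,dy\ \le\ C(\det G)^{-1/2}t(G)^{-5/4}\int U.$$

**Proof.** For $r\in2^{\mathbb Z}$, let $\mathcal E_r=\{u:|u|_G^2\le r\}$. Let $A_r$ be the set of $y$ such that $|w(y+u)-w(y)|\ge r/2$ for some $u\in\mathcal E_r$. If $|w(y+u)-w(y)|>\delta+|u|_G^2$ with $\delta>0$, then $y\in A_r$ for the $r$ that satisfies $r/2\le\delta+|u|_G^2<r$. So the integrand is at most $\sum_rr\mathbf 1_{A_r}$.

Take $y\in A_r$ with its $u$, and put $N=\lceil16/t(G)\rceil$. For $|v|^2\le r/16$, connect $y$ to $y+u$ through the points $y_j=y+v+ju/N$, $0\le j\le N$. For almost every such $v$,

$$\frac r2\le2\sum_jU(y_j)+2|v|^2+\frac{|u|^2}{N}\le2\sum_jU(y_j)+\frac{3r}{16}.$$

Put $U_r=\min\{U,r\}\,\mathbf 1\{U\ge r/(16(N+1))\}$. Then $\sum_jU_r(y_j)\ge r/16$. Integration over $v$ gives

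$$r^{1+\nu/2}\le CN\int_{y+C\mathcal E_r}U_r.$$

Integration over $y\in A_r$ then gives $r|A_r|\le CN(\det G)^{-1/2}\int U_r$. Finally, $\sum_rU_r\le C\log(N+1)\,U$ and $N\log(N+1)\le Ct(G)^{-5/4}$. ∎

**Lemma 5 (Bounded multipliers).** *Let $(n,G)$ satisfy (11), let $Q=Q(n,G)$, and let $f,\varepsilon>0$. There is $\Lambda<\infty$ with the following property. For every cube $Y$ of side $L\ge\Lambda$ and every finite $P\subset\mathbb R^\nu$, there are vectors $w(y')$ and a function $\psi(y;n,G)$, all bounded by $\Lambda$, such that*

$$\psi(y;n,G)\le|y-y'|_G^2+w(y')\cdot n\qquad\text{for all }y'\in P,$$

$$f\int_YE\psi\,dy+\#(P\cap Y)\ge(\kappa(fQ)-\varepsilon)L^\nu.$$

**Proof.** Restricting to the span of $n$, we may assume that $E(v\cdot n)_+\ge c|v|$ for all $v$. Add to $P$ a cubic grid with at most $\varepsilon$ points per unit volume. Cut $Y$ into half-open tiles $T$ of side $\ell$, a large multiple of the grid spacing. Let $P_T$ be the points in $T$, including the grid points.

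Fix $\delta>0$ and a smooth $\chi_0$, compactly supported in the open unit cube, with $0\le\chi_0\le1-\delta$ and $\int\chi_0\ge1-2\delta$. Let $\chi$ be its rescaling to $T$. Put $\gamma=\nu/(\nu+2)$ and $t=t(G)$. Unnumbered constants $C$ below depend only on the law of $(n,G)$ and the grid.

*Claim.* There is $C_1$, depending also on $\chi_0$, such that the following holds for every $t_0>0$, all large $\ell$ and every $P_T$. There is a function $w_T$, vanishing where $\chi$ does, with these properties.

(i) $|w_T|\le C_1\ell^{1+\gamma}$.

(ii) $|w_T(y')-w_T(y)|\le C_1(U_T(y)+|y-y'|^2)$ for almost every $y\in T$ and all $y'$, where $\int_TU_T\le\ell^\nu$.

(iii) The function

$$e_T(y)=\min_{y'\in P_T\cup(\mathrm{int}\,T)^c}\big\{|y-y'|_G^2+(w_T(y')-w_T(y))\cdot n\big\}$$

satisfies

$$\int_TE[e_T;\,t\ge t_0]\ \ge\ Q\,(\#P_T)^{-2/\nu}\ell^{\nu+2}-C\big(\delta+\Pr(t<t_0)\big)\ell^\nu.$$

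*Step 1: multipliers on one tile.* Take $T=[0,\ell)^\nu$ and $P_T=\{y_k\}$. Let $v_T$ be the least total cost of a balanced assignment of $T$ to these points. By scaling, $v_T\ge Q(\#P_T)^{-2/\nu}\ell^{\nu+2}$.

Assignments form a convex, weak-\* compact set. The minimax theorem therefore gives vectors $w_k$ such that

$$\psi_T(y)=\min_k\{|y-y_k|_G^2+w_k\cdot n\}\qquad\text{satisfies}\qquad\int_TE\psi_T\ge v_T-1.$$

Let $k(y)$ index the nearest grid point in $T$. For a suitable constant $C_0$, the variable $C_0+w_{k(y)}\cdot n-\psi_T(y)$ is nonnegative. Hence $U(y)=C_0+1-E\psi_T(y)$ satisfies $U\ge1$ and $\int_TU\le C\ell^\nu$. The same variable is at least $(w_{k(y)}-w_k)\cdot n-C|y-y_k|^2$. Taking positive parts and expectations gives

$$|w_{k(y)}-w_k|\le C_2\big(U(y)+|y-y_k|^2\big), \tag{12}$$

where $C_2$ depends only on the law and the grid.

*Step 2: extension.* Put $\hat w(y_k)=w_k$. Elsewhere in $T$, define $\hat w$ coordinatewise by

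$$\hat w^i(y)=\min_k\{w_k^i+2C_2|y-y_k|^2\}.$$

Compare the minimizing index with $k(y)$ and use (12). This shows that the minimizer satisfies $|y-y_k|^2\le CU(y)$, and that $|\hat w(y)-w_{k(y)}|\le CU(y)$. Thus $\hat w$ agrees almost everywhere with a Lipschitz function, and $|D\hat w|^2\le CU$. Using (12) again, with $|y-y_k|^2\le2|y-y'|^2+2|y'-y_k|^2$, we get

$$|\hat w(y')-\hat w(y)|\le C\big(U(y)+|y-y'|^2\big),\qquad y,y'\in T. \tag{13}$$

Adding one vector to all $w_k$ does not change $E\psi_T$, so we may assume that $\hat w$ has mean zero. Every subcube of side $\ell^\gamma$ contains a point where $U\le C\ell^{\nu(1-\gamma)}=C\ell^{2\gamma}$. Chaining (13) through $C\ell^{1-\gamma}$ subcubes gives $|\hat w|\le C\ell^{1+\gamma}$.

*Step 3: removing the trend.* Suppose that the Claim fails along a sequence of configurations with $\ell\to\infty$. The functions $\hat w(\ell\,\cdot)/\ell$ are bounded in $H^1$ of the unit cube. Along a subsequence they converge to some $\bar w$, weakly in $H^1$ and strongly in $L^2$.

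Choose $\tilde w\in C_c^\infty(\mathbb R^\nu)$ with $\|\tilde w-\bar w\|_{H^1}\le\eta<1$ on the unit cube, and put

$$q(y)=\hat w(y)-\ell\tilde w(y/\ell),\qquad w_T=\chi q.$$

For large $\ell$, property (i) holds and $\int_T|q|^2/\ell^2\le2\eta^2\ell^\nu$. Property (ii) follows from (13), Taylor's formula for $\tilde w$, and $|\nabla\chi|=O(1/\ell)$. Here $U_T$ is a multiple of $U+|D\tilde w(\cdot/\ell)|^2+|q|^2/\ell^2$, and $C_1$ does not depend on $t_0$ or $\eta$.

To prove (iii), fix $(n,G)$ with $t\ge t_0$. Let $y'$ attain $e_T(y)$, and put $u=y'-y$. Comparison with a grid point, using (i), shows that $|u|=o(\ell)$ uniformly. If $\chi(y)=\chi(y')=0$, then $e_T(y)\ge0$. Otherwise $y'\in P_T$, and $y$ lies in the set $T^\circ$ of points at distance at least $c\ell$ from $\partial T$. In that case,

$$e_T(y)=\chi(y')\big[|u|_G^2+(q(y')-q(y))\cdot n\big]+(1-\chi(y'))|u|_G^2+(\chi(y')-\chi(y))\,q(y)\cdot n.$$

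Put $v=v(y)=\frac12G^{-1}D\tilde w(y/\ell)^\top n$. Completing the square shows that the bracket is at least $\varphi(y)-O(|u|^2/\ell)$, where

$$\varphi(y)=\psi_T(y+v)-\hat w(y)\cdot n-|v|_G^2.$$

The middle term is at least $\delta t_0|u|^2$. It absorbs the Taylor remainder and, by Young's inequality, the factor $|u|$ in the last term. In both cases, therefore,

$$e_T\ \ge\ \chi\varphi-o(1)\,|\varphi|\,\mathbf 1_{T^\circ}-C_3|q|^2/\ell^2, \tag{14}$$

with $C_3$ independent of $\eta$.

Let $\hat e=\psi_T-\hat w\cdot n$. Then $\hat e\le CU$ and $E\hat e=E\psi_T$, so $E|\hat e|\le CU$. We have

$$\varphi(y)=\hat e(y+v)+(\hat w(y+v)-\hat w(y))\cdot n-|v|_G^2.$$

For $0\le\sigma\le1$, the maps $y\mapsto y+\sigma v(y)$ are diffeomorphisms with displacement $O(1)$ and Jacobian $1+O(1/\ell)$, uniformly on $\{t\ge t_0\}$. Write $\hat w(y+v)-\hat w(y)=\int_0^1D\hat w(y+\sigma v)\,v\,d\sigma$ and change variables. This gives $\int_{T^\circ}E[|\varphi|;t\ge t_0]=O(\ell^\nu)$. By weak convergence, it also gives

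$$\ell^{-\nu}\!\int\chi E[\varphi;t\ge t_0]=\ell^{-\nu}\!\int\chi E[\hat e;t\ge t_0]+\int\chi_0E\big[n\cdot D\bar w\,v-|v|_G^2;\ t\ge t_0\big]+o(1).$$

Since $n\cdot D\tilde w\,v=2|v|_G^2$, the last integral is at least $-C\eta^2/t_0$. Since $E\psi_T\le C_0$ and $\hat e\le CU$,

$$\int\chi E[\hat e;t\ge t_0]\ \ge\ v_T-1-C\big(\delta+\Pr(t<t_0)\big)\ell^\nu.$$

For small $\eta$ and large $\ell$, (14) now gives (iii). This contradiction proves the Claim.

*Step 4: gluing.* Let $w=\sum_Tw_T$, summed over the whole tiles in $Y$. Let $\psi(y)$ be the minimum of $|y-y'|_G^2+w(y')\cdot n$ over $P$ and the grid, and put $e=\psi-w\cdot n$. Then $Ee=E\psi$.

If $t\ge t_0$ and $y\in T$, the minimizer is within $o(\ell)$ of $y$, where $w=w_T$. Thus $e\ge e_T$ on $T$.

The support of each $w_T$ is at distance at least $c\ell$ from the complement of $T$, and $|w|=o(\ell^2)$. So $w/(C_1+1)$ satisfies the hypothesis of Lemma 4 with $U=\sum_TU_T\mathbf 1_T$. Applying that lemma to a fixed multiple of $G$ gives

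$$\int E[e_-;\,t<t_0]\le C_4L^\nu\,E\big[(\det G)^{-1/2}t^{-5/4};\ t<t_0\big],$$

with $C_4$ independent of $t_0$ and $\ell$.

Choose first $\delta$ small, then $t_0$ small using (11), and then $\ell$ large. Once $\ell$ is fixed, $w$ and $\psi$ are bounded independently of $P$ and $L$. Sum (iii) over the tiles, and use

$$fQ(\#P_T)^{-2/\nu}\ell^{\nu+2}+\#P_T\ge\kappa(fQ)\,\ell^\nu.$$

The grid contributes at most $\varepsilon L^\nu$ points, and the uncovered part of $Y$ has volume $O(\ell L^{\nu-1})$. Renaming $\varepsilon$ completes the proof. ∎

## D Proof of Theorem 2 and of the Two-Step Formula

Let $\mathcal Z$ be twice the right-hand side of (2). In a chart, let $Q_\theta=Q(z-\alpha_z(\theta),g(\theta,z))$, computed under the conditional law of $z$. Lemma 3 gives

$$\kappa\big(Q(a)\rho\big)\,d\mathrm{vol}=\kappa(fQ_\theta)\,d\theta,$$

and this measure has total mass $\kappa(\mathcal Z)$. Proposition 2(1), Lemma 1(c) and Hölder's inequality show that $\mathcal Z$ is finite. It is positive if $\Xi_*\neq\emptyset$. We will prove that

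$$\mathcal J(h):=\min_K\big(2\Delta_K/h^2+h^\nu K\big)\longrightarrow\kappa(\mathcal Z)\qquad\text{as }h\to0. \tag{15}$$

**Why (15) suffices.** Let $K_h$ attain the minimum. Suppose that $\mathcal Z>0$, and let $r_*$ be the unique minimizer in $\kappa(\mathcal Z)$. Taking $h^\nu K=r_*$ in (15) gives $\liminf2K^{2/\nu}\Delta_K\ge\mathcal Z$. Together with (15), this forces $h^\nu K_h\to r_*$ and $2\Delta_{K_h}/h^2\to\mathcal Zr_*^{-2/\nu}$.

Now take $h^\nu K=(1+\varepsilon)r_*$. Since $\Delta_K$ is nonincreasing, $\limsup2K^{2/\nu}\Delta_K\le(1+\varepsilon)^{2/\nu}\mathcal Z$. If $\mathcal Z=0$, the same argument applies with $h^\nu K=1$.

Below, $\Gamma_1,\dots,\Gamma_j$ are disjoint compact subsets of $\Xi_*$, each in one chart. They can be chosen to carry all but an arbitrarily small part of both the probability of $\Xi_*$ and $\kappa(\mathcal Z)$. When working with one such set $\Gamma$, we restrict $F$, $f$ and all expectations to $\{a\in\Gamma\}$.

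### D.1 The Upper Bound

The sender first reveals which of several pieces of $\Xi$ contains $a$, and then treats each piece separately. Within a piece, the induced action $b$ has the same mean as $a$. So the linear terms cancel when we expand $W(a)-W(b)$.

**Negligible parts.** Choose the $\Gamma_i$ so that the rest of $\Xi_*$ has probability at most $\varepsilon^3$. Cut that rest into pieces of diameter at most $h/\varepsilon$, with one message each. By Lemma 1(c), this contributes at most $C\varepsilon$ to $\mathcal J$.

Cut $\Xi\setminus\Xi_*$ into pieces of diameter at most $Nh$, where $N=\varepsilon^{-\nu}$. At a point of each piece, $H$ has at most $\nu-1$ positive eigenvalues. Subdivide the piece with mesh $\varepsilon h$ along those eigenvectors. This uses at most $C(Nh)^{-\nu}(N/\varepsilon)^{\nu-1}=C\varepsilon h^{-\nu}$ messages and loses at most $C\varepsilon^2h^2+o(h^2)$.

**The main part.** Fix $\Gamma$ and $\lambda\ge1$, and cut $\theta$-space into cubes $Y$ of side $\lambda h$. On $Y$, let $j_h$ be the infimum of

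$$\big(2\cdot\text{loss}/h^2+h^\nu\cdot\#\text{messages}\big)/|Y|$$

over signals on the event $\{a\in\Gamma,\ \theta\in Y\}$. We claim that, for almost every $\theta_0$,

$$\limsup_{h\to0}j_h(\theta_0)\le\inf_N\big\{f(\theta_0)\lambda^2q_N(\theta_0)+(N+1)\lambda^{-\nu}\big\}. \tag{16}$$

Using a single message shows that $j_h\le C\lambda^2f_Y+\lambda^{-\nu}$, where $f_Y$ is the average of $f$ on $Y$. These averages converge to $f$ almost everywhere and in $L^1$. This proves (16) where $f=0$, and it allows us to integrate (16) over a bounded set by Fatou's lemma. By Lemma 3, the right-hand side of (16) tends to $\kappa(fQ_{\theta_0})$ as $\lambda\to\infty$. It is at most $C(1+f)$, because $\bar g$ is bounded by (10). So (16) implies $\limsup\mathcal J\le\kappa(\mathcal Z)$.

To prove (16), take $\theta_0$ with $f(\theta_0)>0$ that is typical in the sense of Appendix B and is a Lebesgue point of $\theta\mapsto F(\theta,\cdot)\in L^1$. Let $\Theta_0$ be the set of density one along which $x_0$ and $S$ are differentiable at $\theta_0$. Give $Y\setminus\Theta_0$ one message, at a loss of $o(h^2|Y|)$.

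Write $\hat E$ for expectation conditional on the remaining event, and put $\theta=\theta_Y+\lambda hy$, where $\theta_Y$ is the corner of $Y$. The law of $(y,z)$ converges in total variation to that of Definition 2, with $n=z-\alpha_z(\theta_0)$ and $G=g(\theta_0,z)$.

Take a scheme that nearly attains $q_N$, with message probabilities $\sigma_k(y,z)$. Mixing it with a uniform message, we may assume $\sigma_k\ge c>0$. Choose the points $y_k$ optimally. Since $G$ is affine in $n$ and $E[n|s]=0$,

$$E[G|s]=\bar g,\qquad E[Gy|s]=\bar g\,y_s.$$

It follows that

$$Ey_s=Ey,\qquad E|y-y_s|_G^2=E|y|_{\bar g}^2-E|y_s|_{\bar g}^2. \tag{17}$$

Use the same $\sigma_k$ in the actual problem. Put $\theta_k=\theta_Y+\lambda hy_k$, and define targets

$$z_k=\hat Ez+D\alpha_z(\theta_k-\hat E\theta_s)=\alpha_z(\theta_0)+D\alpha_z(\theta_k-\theta_0)+o(h).$$

The second equality uses $\hat Ez=\hat E\alpha_z(\theta)$ and (17). The vectors $\zeta_k=\hat E[\sigma_k(z_k-z)]$ sum to zero and tend to zero. The covariance matrix $\Sigma$ of $z$ has a nonsingular limit. For small $h$, we may therefore replace $\sigma_k$ by

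$$\sigma_k+\zeta_k^\top\Sigma^{-1}(z-\hat Ez).$$

This preserves the probability of each message and makes $\hat E[z|s=k]=z_k$ exactly.

By (8), on $Y\cap\Theta_0$ we have

$$x=x_0(\theta_0)+S(\theta_0)z+g(\theta_0,z)(\theta-\theta_0)+o(h)$$

uniformly. Taking conditional means and using (9) gives

$$b_k=\alpha(\theta_0)+D\alpha\,(\theta_k-\theta_0)+o(h).$$

The same expansion holds for $a$, with $\theta$ in place of $\theta_k$. By (10) and (17),

$$\hat E[W(a)-W(b)]=\tfrac12\lambda^2h^2\,E|y-y_s|_G^2+o(h^2).$$

The event has probability $(f(\theta_0)+o(1))|Y|$, which proves (16).

The same correction shows that $q_N(\theta)$ is the limit of its relaxations to $E|E[n|s]|<\delta$ as $\delta\to0$. These relaxations are infima over a countable dense family of schemes. Hence $Q_\theta$ is measurable.

For two-step signals, take $\sigma_k$ to depend on $y$ only. Then $b=E[a|s]$, no correction is needed, and $Q(0,\bar g)$ replaces $Q_\theta$.

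### D.2 The Lower Bound

Take signals, indexed by $h\to0$, for which $2\cdot\text{loss}/h^2+h^\nu\cdot\#\text{messages}$ stays bounded. Their loss tends to zero, so every weak limit of the law of $(b,\omega)$ is optimal. By Assumption 1, $b\to a$ in probability. Consequently, for every bounded Borel function $\phi$,

$$E\big|E[(\omega-a)\phi(a)\,|\,s]\big|\to0. \tag{18}$$

For continuous $\phi$, this follows from $E[(\omega-b)\phi(b)|s]=0$. The general case follows by approximation in $L^1$.

Choose disjoint neighborhoods of the $\Gamma_i$, and charge a message to $\Gamma_i$ if $b_k$ lies in its neighborhood. Fix one $\Gamma$, and let $\mathcal I$ be the messages charged to it. Then $\Pr(a\in\Gamma,\ s\notin\mathcal I)\to0$.

Define $R$ and $\theta_k$ as in (5), and put $u=(\theta_s-\theta)/h$. For fixed $A>0$, insert $v=h\min\{1,\sqrt A/|u|_g\}\,gu$ in (6). This gives

$$2R/h^2\ \ge\ \min\{|u|_g^2,A\}-o(1). \tag{19}$$

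The error tends to zero for almost every $\omega$ and is at most $A$, so its mean tends to zero.

Take a typical $\theta_0$ with $f(\theta_0)>0$. We require it to be a Lebesgue point of $\kappa(fQ_\theta)$ and of the $L^1$-valued maps $F$ and $Fg/(1+\|g\|)$. Let $Y$ be a small fixed cube centered at $\theta_0$. Apply Lemma 5 with

$$n=z-\alpha_z(\theta_0),\qquad G=g(\theta_0,z),\qquad f=f(\theta_0),$$

the cube $Y/h$, and $P=\{\theta_k/h:k\in\mathcal I\}$. Write $w_k=w(\theta_k/h)$, with $w_k=0$ for $k\notin\mathcal I$. For $A$ large enough, depending only on $\Lambda$ and $X$,

$$\min\{|u|_G^2,A\}\ \ge\ \psi(\theta/h;n,G)-w_s\cdot n\qquad\text{whenever }s\in\mathcal I.$$

Integrate this inequality over $\{\theta\in Y\}$. All terms are bounded independently of $h$ and $Y$. By the choice of $\theta_0$, we may exchange

- $F(\theta,\cdot)$ with $F(\theta_0,\cdot)$,
- $g$ with $G$, and
- $n$ with $z-\alpha_z(\theta)$ in the last term,

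at a cost $o(|Y|)$ as $Y$ shrinks, uniformly in $h$. By (18), $E[w_s\cdot(z-\alpha_z(\theta));\,\theta\in Y]\to0$ as $h\to0$. Hence, for all sufficiently small $Y$,

$$\liminf_{h\to0}\Big(E[2R/h^2;\ \theta\in Y]+h^\nu\#\{k\in\mathcal I:\theta_k\in Y\}\Big)\ \ge\ \int_Y\big(\kappa(fQ_\theta)-2\varepsilon\big)\,d\theta.$$

By Vitali's covering theorem, finitely many disjoint such cubes carry almost all of $\int\kappa(fQ_\theta)$. Sum over the cubes and over the $\Gamma_i$, and use (5). This gives $\liminf\mathcal J\ge\kappa(\mathcal Z)$, and (15) follows.

For a two-step signal, $z$ is independent of $s$ given $\theta$. On the set of $\theta$ where $g(\theta,\cdot)\preceq(A/A')\bar g(\theta)$,

$$E\big[\min\{|u|_g^2,A\}\,\big|\,\theta,s\big]\ge\min\{|u|_{\bar g}^2,A'\}.$$

These sets exhaust almost all $\theta$ as $A\to\infty$. So (19) holds in mean with $\bar g$ in place of $g$, and the same argument applies with $(n,G)=(0,\bar g(\theta_0))$. This proves the formula for $\Delta_K^{\rm red}$. ∎

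## E Proofs of Proposition 2 and Theorem 3

We work in an orthonormal basis, so $EG=I$. Write $Q=Q(n,G)$.

**Item 1.** For the upper bound, let $s$ depend on $y$ only. For the lower bound, condition on $(n,G)$, drop the constraint, and apply Lemma 3.

**Item 2.** If $G$ is almost surely scalar, the two bounds in item 1 coincide. Otherwise, fix a non-scalar matrix $G_0$ in the support of the law of $G$.

Let $P_L\subset[0,L]^\nu$ minimize the energy

$$\int_{[0,L]^\nu}\mathrm{dist}(y,P)^2\,dy+\#P.$$

The minimum is $(\kappa(Q_\nu)+o(1))L^\nu$. The covering radius of $P_L$ is uniformly bounded, since otherwise adding a point lowers the energy. Its points are uniformly separated, since otherwise deleting one lowers it.

Call $(y,y')$ an *inversion* if $y$ and $y'$ are interior to the Voronoi cells of $y_k$ and $y_l$, and

$$(y-y')^\top G_0(y_k-y_l)<0. \tag{20}$$

We claim that there is $r>0$ with the following property. Every ball of radius $1/r$ in the cube contains two balls of radius $r$, each inside one cell, on which (20) is at most $-r$.

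If not, translates of the sets $P_L$ converge locally to a set $P\subset\mathbb R^\nu$ with no inversion. The set $P$ is uniformly separated and has bounded covering radius, and no bounded modification lowers its energy.

Letting $y$ and $y'$ approach points of a common facet shows that $G_0(y_k-y_l)$ is normal to that facet. Thus every facet normal is an eigenvector of $G_0$. Fix an eigenspace $\mathcal V$. Each normal lies in $\mathcal V$ or in $\mathcal V^\perp$. Along a generic line parallel to $\mathcal V$, the nearest point of $P$ therefore changes only by vectors in $\mathcal V$, and likewise for $\mathcal V^\perp$. Hence $P=P_1\times P_2$.

Choose Voronoi neighbors $z_0,z_1\in P_2$ and a small nonzero $\tau\in\mathcal V$. Shift by $\tau$ all points $(x,z_0)\in P$ with $|x|\le R$. If every $y$ continues to use its original layer $P_1\times\{z\}$, modified in this way, the energy changes by $O(R^{\dim\mathcal V-1})$.

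Now consider $y=(y_1,y_2)$ with $y_1$ within $|\tau|/4$ of one of the vacated positions $x$, and with $y_2$ in the cell of $z_0$ close to its facet with $z_1$. Switching to the layer of $z_1$ saves at least $|\tau|^2/4$. Such $y$ fill a volume of at least $cR^{\dim\mathcal V}$. For large $R$ the energy falls, a contradiction. This proves the claim.

Start from the Voronoi assignment of $P_L$. Whenever $G$ is close enough to $G_0$, exchange the messages of the two small balls, in each of $cL^\nu$ disjoint large balls. Every message keeps its volume for every $(n,G)$, so $E[n|s]=0$. By (20), the expected cost falls by at least $c'L^\nu$. Therefore $\kappa(Q)\le\kappa(Q_\nu)-c'$, and $Q<Q_\nu$.

Theorem 3 follows from item 2 and the two formulas proved in Appendix D.

**Item 3.** The lower bound is item 1 combined with the ball bound $Q_\nu\ge\frac{\nu}{\nu+2}\beta_\nu^{-2/\nu}$ (Graf and Luschgy, 2000).

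For the upper bound, fix a lattice of covolume one. Let $m(G)$ be the integral of $|y|_G^2$ over its Voronoi cell in the metric $G$. Apply Lemma 5 to the lattice points in $Y$. Every cell has volume one, so

$$\int_Y\psi\ \le\ L^\nu m(G)+\sum_kw(y_k)\cdot n+o(L^\nu),$$

with an error that is $O(L^\nu)$ uniformly in $G$. Taking expectations gives $fE[m(G)]+1\ge\kappa(fQ)$. For $f=\nu/(2Q)$, the right-hand side equals $fQ+1$. Thus

$$Q\le E[m(G)]. \tag{21}$$

Now draw the lattice from the invariant probability measure. Siegel's (1945) formula states that the mean of $\sum_{x\neq0}\phi(x)$ over lattice points equals $\int\phi$. Hence the number of lattice points in a uniformly shifted set of volume $v$ has mean $v$ and second moment $v+v^2$. By the Cauchy–Schwarz inequality, it is zero with probability at most $1/(1+v)$. The mean of $m(G)$ is therefore at most

$$\int_0^\infty\frac{du}{1+\beta_\nu(\det G)^{-1/2}u^{\nu/2}}=\beta_\nu^{-2/\nu}(\det G)^{1/\nu}\,\frac{2\pi/\nu}{\sin(2\pi/\nu)}.$$

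Averaging (21) over lattices completes the proof. ∎

## F Proof of Proposition 3

On the slab $|z|<1$, the function

$$p=\frac{x_1^2}{2(1+z)}+\frac{x_2^2}{2(1-z)}$$

is convex and at least $W$. Also $E[\omega|\theta]=(\theta,0)$ and $Ep(\omega)=E|\theta|^2/2=EW(\theta,0)$. So revealing $\theta$ is optimal.

On the slab, $H_{xx}\succ0$ and $H_{zz}<0$. Thus $H$ is nonsingular with $\nu=2$. The map $(\nabla_xW,-\partial_zW)$ is strictly monotone, so $\nabla W$ is injective and Assumption 1 holds. Direct calculation gives $G_\omega=\mathrm{diag}(1+z,1-z)$ and $\rho=1$. Theorems 2 and 3 give the two limits, and Proposition 2(1) gives the lower bound on $Q$.

The lattice

$$2^{-3/4}\{(j+k\sqrt2,\ j-k\sqrt2):j,k\in\mathbb Z\}$$

has covolume one, and its nonzero vectors satisfy $|x_1x_2|\ge2^{-3/2}$. After any diagonal map of determinant one, the length $\lambda$ of its shortest vector therefore satisfies $2^{-1/2}\le\lambda^2\le2/\sqrt3$, where the upper bound is Hermite's. A centered $\lambda\times\lambda^{-1}$ rectangle is a fundamental domain, and its second moment is $(\lambda^2+\lambda^{-2})/12\le\sqrt2/8$. Hence $m(G)\le(\sqrt2/8)\sqrt{1-z^2}$, and (21) gives the upper bound. ∎

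## References

Agrell, E., and B. Allen (2023). On the best lattice quantizers. *IEEE Transactions on Information Theory* 69.

Aybas, Y. C., and E. Turkel (2019). Persuasion with coarse communication. arXiv:1910.13547.

Boutoille, G., and G. Pagès (2026). Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.

Caravenna, L., and S. Daneri (2010). The disintegration of the Lebesgue measure on the faces of a convex function. *Journal of Functional Analysis* 258.

Dworczak, P., and A. Kolotilin (2024). The persuasion duality. *Theoretical Economics* 19, 1701–1755.

Graf, S., and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Gruber, P. M. (2004). Optimum quantization and its applications. *Advances in Mathematics* 186.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

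Kleiner, A., B. Moldovanu, P. Strack, and M. Whitmeyer (2025). The extreme points of fusions. arXiv:2409.10779.

Kramkov, D., and M. Sîrbu (2024). Backward martingale transport maps and equilibrium with insider. arXiv:2304.08290.

Kramkov, D., and Y. Xu (2019). An optimal transport problem with backward martingale constraints motivated by insider trading. arXiv:1906.03309.

Le Treust, M., and T. Tomala (2019). Persuasion with limited communication capacity. *Journal of Economic Theory* 184.

Lyu, Q., W. Suen, and Y. Zhang (2024). Coarse information design. arXiv:2305.18020.

Malamud, S., and A. Schrimpf (2021). Persuasion by dimension reduction. arXiv:2110.08884.

Martinian, E., G. W. Wornell, and R. Zamir (2008). Source coding with distortion side information. *IEEE Transactions on Information Theory* 54.

Ordentlich, O. (2025). The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding. Preprint.

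Rayo, L., and I. Segal (2010). Optimal information disclosure. *Journal of Political Economy* 118.

Rochet, J.-C., and J.-L. Vila (1994). Insider trading without normality. *Review of Economic Studies* 61.

Siegel, C. L. (1945). A mean value theorem in geometry of numbers. *Annals of Mathematics* 46.

Tamura, W. (2018). Bayesian persuasion with quadratic preferences. Working paper.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory* 28.
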